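# Optimal Work–Error Tradeoffs for Learning with Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Is distributionally robust optimization (DRO) more expensive than empirical risk minimization (ERM)? We study this question for $N$ smooth, strongly convex losses with condition number $\kappa$, measuring work by evaluations of individual losses and their gradients. For a Kullback–Leibler ball of radius $\rho\le1$, we prove that the least work needed to reduce the error by a factor $\varepsilon$ is

$$\tilde\Theta\Big((N+\sqrt{N\kappa})\log\tfrac1\varepsilon+N(\rho\kappa)^{1/3}\log^{2/3}\tfrac1\varepsilon\Big).$$

The first term is the cost of ERM, and the second is the price of robustness. The same formula holds for the Burg, Hellinger and total variation divergences. The best previous bound under these assumptions was $O(N\sqrt\kappa\log\frac1\varepsilon)$. Our algorithm applies to every convex ambiguity set. It needs no penalty on the weights, no bound on the gradients and no smoothness of the robust loss. For a wider class of divergences that includes $\chi^2$, we show that, up to logarithms, DRO costs the same as ERM for all $\kappa$ and $\varepsilon$ exactly when $\rho\lesssim1/N$.

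## 1 Introduction

Let $\Theta\subseteq\mathbb R^d$ be a closed convex parameter set, and let $l_1,\dots,l_N:\mathbb R^d\to\mathbb R$ be the losses of $N\ge2$ training samples. Each $l_n$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa:=L/\mu\ge2$. Given a nonempty closed convex set $\mathcal P$ of probability mass functions (pmfs) on the samples, the DRO problem is

$$R^*=\min_{\theta\in\Theta}R(\theta),\qquad R(\theta):=\max_{p\in\mathcal P}\sum_{n=1}^Np_nl_n(\theta).\tag{1}$$

The main example is the $\phi$-divergence ball $\mathcal P_{\phi,\rho}=\{p:\frac1N\sum_n\phi(Np_n)\le\rho\}$ around the uniform pmf $U_N$. ERM is the case $\mathcal P=\{U_N\}$.

A *query* returns $l_n(\theta)$ and $\nabla l_n(\theta)$ for one chosen $n$ and $\theta\in\Theta$. An algorithm knows $\Theta,\mathcal P,\mu,L$ and a starting point $\theta_0\in\Theta$. It must find $\hat\theta\in\Theta$ with

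$$R(\hat\theta)-R^*\le\varepsilon\,(R(\theta_0)-R^*).\tag{2}$$

Let $W(\mathcal P)$ be the least number of queries with which a randomized algorithm achieves (2) with probability at least $2/3$, in the worst case over $d$, $\Theta$, $\theta_0$ and the losses. Write $W_{\rm erm}:=W(\{U_N\})$.

Throughout, $\varepsilon\le1/16$ and $\lambda:=\log(1/\varepsilon)$. A tilde hides powers of $\log(N\kappa\lambda)$ and constants depending on $\phi$. It does not hide powers of $\lambda$.

**DRO and the Cost of Training:** Problem (1) acts as a variance regularizer (Namkoong and Duchi, 2017). Ghosh, Squillante and Wollega (2018) propose it as a cheap substitute for cross-validation, and they observe in experiments that one DRO run takes about as long as one ERM run. Their algorithm enlarges a random subsample until it covers the dataset, and then hands over to a full-support method. Their analysis balances work against error for strongly convex losses. It assumes that $R$ is smooth and that $\rho$ lies below a threshold $\bar\rho(N,\phi)$, which is of order $1/N$ for the Kullback–Leibler (KL) and $\chi^2$ divergences.

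**Goal:** We seek the best tradeoff between work and error over all algorithms. In particular, we ask whether subsampling still helps at high accuracy, and for which radii DRO is as cheap as ERM.

**Related Work:** For ERM, $W_{\rm erm}=\tilde\Theta((N+\sqrt{N\kappa})\lambda)$ (Woodworth and Srebro, 2016; Allen-Zhu, 2018). For DRO, the best bound we know of that depends only on $N,\kappa,\varepsilon$ is $O(N\sqrt\kappa\lambda)$. It comes from linearizing all losses inside the maximum at every step. Nesterov (2004, §2.3) does this for the full simplex, and Lan and Zhang (2022) treat general $\mathcal P$.

Existing stochastic methods need more assumptions. Levy et al. (2020) and Ghosh and Squillante (2020) use multilevel Monte Carlo to control the bias of subsampling, and Carmon and Hausler (2022) use ball-oracle acceleration. The rates obtained in this way are polynomial in the inverse accuracy and involve bounds on the gradients. Mehta, Diakonikolas and Harchaoui (2024) obtain linear convergence by adding a strongly convex penalty on $p$, and their bound diverges as the penalty vanishes.

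The closest results concern the maximum of $N$ smooth convex functions, with absolute error $\epsilon$ on a domain of radius $D$. Carmon et al. (2021) prove a lower bound of order $N(LD^2/\epsilon)^{1/3}+(NLD^2/\epsilon)^{1/2}$. Carmon et al. (2024) match its first term at an additional cost $(GD/\epsilon)^2$, where $G$ bounds the gradients.

**Our Contributions:** Let $K(p):=\sum_np_n\log(Np_n)$ be the KL divergence from $U_N$, and put $r:=\max\{1/N,\ \max_{p\in\mathcal P}K(p)\}$. Theorem 4 shows that every $\mathcal P$ satisfies

$$W(\mathcal P)=\tilde O\big((N+\sqrt{N\kappa})\lambda+N(r\kappa)^{1/3}\lambda^{2/3}\big).\tag{3}$$

Theorem 5 gives a lower bound for every permutation-invariant $\mathcal P$. Theorem 6 shows that the bounds match in all of $N,\kappa,\rho,\varepsilon$ for the KL divergence and its relatives. Theorem 7 locates the radius at which DRO becomes harder than ERM.

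The upper bound rests on two new facts. A weighted ERM solver can improve the weights $p$ at a rate that does not depend on the size of the gradients (Theorem 2). Moreover, the total improvement needed over an entire accelerated run is $O(r)$, however small $\varepsilon$ is (Proposition 3). All proofs are in the supplement.

## 2 Algorithm and Analysis

Write $l_n=f_n+\psi$ with $\psi(\theta)=\frac\mu2\|\theta\|^2$, so that each $f_n$ is convex. For a vector of functions $f=(f_n)$, let $f^x$ be the vector of their tangent planes at $x$. Every min-max problem below is continuous, strongly convex on $\Theta$ and concave on the compact set $\mathcal P$, so it has a saddle point.

Algorithm 1 solves a sequence of subproblems of the form

$$\min_{u\in\Theta}\max_{p\in\mathcal P}\ \mathcal L(u,p),\qquad\mathcal L(u,p):=p^TF(u)-K(p)+Q(u).\tag{4}$$

Here $Q$ is a known $1$-strongly convex quadratic, and each $F_n$ is convex with a $k$-Lipschitz gradient, where $k\ge1$.

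The outer loop is an accelerated proximal point method (Güler, 1992; Lin, Mairal and Harchaoui, 2015), in the contracted form used by Doikov and Nesterov (2020) and Carmon et al. (2024). The entropy term is the vanishing smoothing of Nesterov (2005).

> **Algorithm 1: Accelerated Reweighting**
>
> **Given:** $\theta_0$ and $\varepsilon$. Set $\bar\lambda=\log(3\kappa/\varepsilon)$, $\alpha=\min\{\frac12,(\bar\lambda/(r\kappa))^{1/3}\}$, $T=\lceil\bar\lambda/\alpha\rceil$, $k=\max\{1,\alpha^2\kappa\}$ and $\eta=\min\{1,r\}/T$.
>
> **Initialize:** Find a saddle point $(y_0,p_0)$ of $p^Tf^{\theta_0}(z)+\psi(z)$ on $\Theta\times\mathcal P$, and write its value as $R(\theta_0)-\Delta$. If $\Delta=0$, return $\theta_0$. Otherwise set $A_0=r/\Delta$, $G_0=A_0(R(\theta_0)-\Delta)$ and $c_0=p_0^Tf^{\theta_0}$.
>
> **For** $t=1,\dots,T$:
> 1. Set $A_t=A_{t-1}/(1-\alpha)$, $a_t=\alpha A_t$, $\pi_t(z)=(1-\alpha)\theta_{t-1}+\alpha z$, and $Q_t(z)=G_{t-1}+\frac{\mu A_{t-1}}2\|z-y_{t-1}\|^2+a_t\psi(z)$.
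> 2. Apply Procedure 1 (Section 2.2) to (4) with $F=A_tf\circ\pi_t$, $Q=Q_t$ and the norm $\sqrt{\mu A_t}\|\cdot\|$. Start from $p_{t-1}$ and $v=\arg\min_\Theta(Q_t+a_tc_{t-1})$. Call the output $(z_t,x_t,p_t)$.
> 3. Set $\theta_t=\pi_t(z_t)$ and $c_t=p_t^Tf^{\pi_t(x_t)}$. Let $G_t$ and $y_t$ be the minimum value and the minimizer of $Q_t+a_tc_t$ on $\Theta$.
>
> **Return** $\theta_T$.

In the norm of Step 2, $Q_t$ is $1$-strongly convex and each $\nabla F_n$ is $\alpha^2\kappa$-Lipschitz, as (4) requires. One query to $F_n$ is one query to $l_n$ at a point of $\Theta$.

### 2.1 Solving Weighted Empirical Problems

Subsampling enters only through problems in which the unknown losses have *fixed* weights, so that sampled gradients are unbiased.

Let $S=p^TF$ for a fixed pmf $p$. Let $h(u,q)$ be a known continuous function on $\Theta\times\mathcal P$ that is $1$-strongly convex in $u$ and concave in $q$. Set $h=+\infty$ for $u\notin\Theta$, and let $\tilde u$ minimize $\Psi:=S+\max_qh(\cdot,q)$.

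We call $(u,q)$ a *$\tau$-solution* if $q$ maximizes $h(u,\cdot)$ and $S+h(\cdot,q)$ has a subgradient at $u$ of squared norm at most $\tau$. Strong convexity then gives

$$\min_\Theta\,[S+h(\cdot,q)]\ge\Psi(\tilde u)-\tau/2.\tag{5}$$

**Proposition 1.** *From any $v_0\in\Theta$, a $\tau$-solution can be found with an expected number of queries*

$$O\big((N+\sqrt{Nk})\log(2+k^2\|v_0-\tilde u\|^2/\tau)\big).$$

This is the Katyusha method of Allen-Zhu (2018) with a stopping test added.

### 2.2 Updating the Weights $p$

Let $(u^*,p^*)$ be a saddle point of (4), with value $g^*$. Define the dual function $g(p):=\min_u\mathcal L(u,p)$ and the dual gap $\delta(p):=g^*-g(p)$. Let $\mathcal L_x$ be $\mathcal L$ with $F$ replaced by $F^x$, so that $\mathcal L_x\le\mathcal L$.

> **Procedure 1.** Given $p\in\mathcal P$, $v\in\Theta$ and $\eta\in(0,1]$, set $\tau=\eta/(64k)$ and repeat the following round.
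> 1. Starting from $v$, find a $\tau$-solution $x$ of $\min_u\mathcal L(u,p)$. (Here $h$ does not depend on $q$.)
> 2. Let $z$ minimize $\max_q\mathcal L_x(\cdot,q)+\frac k2\|\cdot-x\|^2$ on $\Theta$. Return $(z,x,p)$ if
> $$\max_q\mathcal L(z,q)-\min_u\mathcal L_x(u,p)\le\eta.\tag{6}$$
> 3. Starting from $x$, find a $\tau$-solution $(u,q)$ of
> $$\min_{u\in\Theta}\max_{q\in\mathcal P}\ \tfrac12\mathcal L(u,p)+\tfrac12\mathcal L_x(u,q).\tag{7}$$
> Replace $p$ by $p^+=(p+q)/2$.

In (7), half of the probability mass stays at $p$ and sees the true losses. The other half is free but sees only the tangent planes, which are already known. Proposition 1 therefore applies, with $S=p^T(F/2)$.

**Theorem 2.** *(i) Every execution of Step 3 satisfies*

$$\delta(p^+)\le\delta(p)-\min\Big\{\frac{\delta(p)}4,\frac1{16k}\Big\}+2\tau.$$

*(ii) Suppose the input $(p,v)$ satisfies*

$$\mathcal L(u,p)\ge g^*-B+\tfrac12\|u-v\|^2\quad\text{for all }u\in\Theta.\tag{8}$$

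*Then Procedure 1 stops within $32kB+8\log(1/\eta)+2$ rounds. Given the past, each round uses $O((N+\sqrt{Nk})\log(2k(1+B)/\eta))$ queries in expectation.*

The proof compares the error of the tangent planes under $p^*$ with the curvature retained by the fixed half. The curvature pays for all of this error except a part proportional to the squared Hellinger distance between $p$ and $p^*$. The entropy term bounds that squared distance by $2\delta(p)$.

### 2.3 Convergence of Algorithm 1

Bounding $B$ separately in each iteration would give a total of order $rT$, which is too large. The next result removes the factor $T$.

**Proposition 3.** *On every run of Algorithm 1, $R(\theta_t)-R^*\le3r/A_t$ for all $t\le T$. Moreover, the $t$-th call to Procedure 1 satisfies (8) with some $B_t\ge0$, where $\sum_{t=1}^TB_t\le40r$.*

The total number of rounds is thus about $\bar\lambda/\alpha+\alpha^2\kappa r$. Our choice of $\alpha$ balances these terms, which explains the exponents in the main upper bound.

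**Theorem 4.** *Algorithm 1 returns a point satisfying (2) with probability one. With $\Lambda:=\log(N\kappa\bar\lambda)$, its expected number of queries is*

$$O\Big(\Lambda^2\big[(N+\sqrt{N\kappa})\bar\lambda+N(r\kappa)^{1/3}\bar\lambda^{2/3}\big]\Big).$$

*In particular, (3) holds.*

Since $r\le\log N$, the second term is at most $\tilde O(N\kappa^{1/3}\lambda^{2/3})$ for every ambiguity set. It grows more slowly in $\lambda$ than the first term, so the ERM term dominates at sufficiently high accuracy.

**Remark 1.** We count queries and not arithmetic. Like the method of Nesterov (2004) and the basic method of Lan and Zhang (2022), Algorithm 1 assumes exact solutions of auxiliary min-max problems with known *affine* losses. Those methods solve $O(\sqrt\kappa\lambda)$ such problems. With mini-batches, Algorithm 1 solves $\tilde O(\sqrt\kappa\lambda)$ of them in expectation (Section A.3).

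### 2.4 Optimality of Algorithm 1

Suppose that $\mathcal P$ is invariant under permutations of the samples. Let $w(m)$ be the largest average weight that a member of $\mathcal P$ places on $\min\{m,N\}$ samples.

**Theorem 5.** *For such $\mathcal P$, we have $W(\mathcal P)\ge N/3$. Moreover, $W(\mathcal P)\ge NJ/16$ for every integer $J\ge1$ with*

$$J\le\frac\lambda{40}\max\Big\{\sqrt{\kappa\,w(2J)},\ \frac1{\log N}\Big\}.\tag{9}$$

Following Woodworth and Srebro (2016) and Carmon et al. (2021), the hard instance hides the links of a randomly rotated chain in random samples. We add variables that prevent the worst-case distribution from concentrating on the first few links. This yields the dependence on both $\mathcal P$ and $\varepsilon$.

## 3 Results for $\phi$-Divergences

**Assumption 1.** The function $\phi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous. For some $C_1,C_2>0$ and $\beta\ge1$,

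$$\phi(s)\ge C_1(\sqrt s-1)^2\ \ (s\ge0),\qquad\phi(s)\le C_2|s-1|\,s^{\beta-1}\log(e+s)\ \ (s\ge\tfrac12).$$

The assumption holds with $\beta=1$ for the KL ($s\log s-s+1$), Burg ($s-1-\log s$), Hellinger ($(\sqrt s-1)^2$) and total variation ($|s-1|$) divergences. It holds with $\beta=2$ for the $\chi^2$ divergence $(s-1)^2$.

**Solving the DRO Formulation.** For $\beta=1$ our bounds match.

**Theorem 6.** *Under Assumption 1 with $\beta=1$, for all $N,\kappa,\varepsilon$ and $\rho>0$,*

$$W(\mathcal P_{\phi,\rho})=\tilde\Theta\Big((N+\sqrt{N\kappa})\lambda+N\big(\min\{\rho,1\}\,\kappa\big)^{1/3}\lambda^{2/3}\Big).$$

For example, take $\kappa=N$ and fix $\rho$ and $\varepsilon$. Up to logarithms, ERM needs $N$ queries and KL-constrained DRO needs $N^{4/3}$. The full-support method uses $N^{3/2}$.

**Comparison with ERM.** The point at which DRO becomes harder than ERM is the same for every $\beta$.

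**Theorem 7.** *Let Assumption 1 hold and let $\rho\le1$.*

*(i) If $\rho=\tilde O(1/N)$, then $W(\mathcal P_{\phi,\rho})=\tilde\Theta(W_{\rm erm})$ for all $\kappa$ and $\varepsilon$.*

*(ii) Let $\kappa\ge N$. Put $J_0:=\lambda\sqrt{\kappa/N}$, which is the number of data passes that ERM needs up to logarithms, and put $\zeta:=\rho N/J_0$. Then*

$$\tilde\Omega\big(1+\zeta^{1/(2\beta+1)}\big)\le\frac{W(\mathcal P_{\phi,\rho})}{W_{\rm erm}}\le\tilde O\big(1+\zeta^{1/3}\big).$$

At $\kappa=N$ and $\varepsilon=1/16$ we have $\zeta=\Theta(\rho N)$, so the range in (i) cannot be enlarged beyond logarithmic factors. Ghosh, Squillante and Wollega introduced $\bar\rho(N,\phi)$ to rule out degenerate inner maximizations. For the KL and $\chi^2$ divergences it turns out also to be, up to logarithms, the largest radius at which DRO is never harder than ERM.

**In Summary.** Subsampling reduces the work of DRO at every accuracy, and Theorem 6 gives the best possible tradeoff for the KL divergence and its relatives. Two questions remain open. For $\chi^2$ we have located the threshold, but above it we only know that the exponent of $\zeta$ lies between $1/5$ and $1/3$. We also do not know whether the query bounds can be attained with a comparable amount of arithmetic.

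# Supplement

## A Proofs of Results

### A.1 Solving Weighted Empirical Problems

We use one external result (Allen-Zhu, 2018, Theorem 2.1). Consider an average of $m$ convex functions with $L'$-Lipschitz gradients, plus a closed $1$-strongly convex function accessed through its proximal map. Katyusha halves the expected optimality gap using $O(m+\sqrt{mL'})$ component gradients. Its query points and its output are convex combinations of the starting point and of proximal outputs, so in our setting they lie in $\Theta$.

**Proof of Proposition 1:** Split each term $p_nF_n$ with $p_n>0$ into $\lceil Np_n\rceil$ equal pieces. This writes $S$ as an average of $m\in[N,2N]$ convex functions with $2k$-Lipschitz gradients. One *stage* of Katyusha therefore halves the expected gap of $\Psi$ with $O(N+\sqrt{Nk})$ queries.

For $v\in\Theta$, let $(v^+,q)$ be a saddle point of $\nabla S(v)^Tu+\frac k2\|u-v\|^2+h(u,q)$. Computing it takes $N$ queries. The vector $\nabla S(v^+)-\nabla S(v)-k(v^+-v)$ is a subgradient of $S+h(\cdot,q)$ at $v^+$. Its norm is at most $k\|v^+-v\|$, because $\frac k2\|\cdot\|^2-S$ has a $k$-Lipschitz gradient. Hence $(v^+,q)$ is a $\tau$-solution whenever $k^2\|v^+-v\|^2\le\tau$.

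The standard proximal gradient inequality states that

$$\Psi(v^+)\le\Psi(u)+\tfrac k2\|u-v\|^2-\tfrac k2\|u-v^+\|^2\qquad(u\in\Theta).$$

Taking $u=\tilde u$ gives $\Psi(v_0^+)-\Psi(\tilde u)\le\frac k2\|v_0-\tilde u\|^2$. Taking $u=v$ gives $k^2\|v^+-v\|^2\le2k(\Psi(v)-\Psi(\tilde u))$.

Run successive stages from $v_0^+$, and test the output of each. By Markov's inequality, the $j$-th test fails with probability at most $2^{-j}k^2\|v_0-\tilde u\|^2/\tau$. Capping these probabilities at one and summing over $j$ bounds the expected number of stages as claimed. ∎

### A.2 Updating the Weights $p$

**Lemma 8.** *If $p\in\mathcal P$ and $D\in[0,b]^N$, then $p^{*T}D\le2p^TD+4b\,\delta(p)$.*

**Proof.** Let $\bar p=(p+p^*)/2$. The function $g+K$ is concave, so

$$g^*\ge g(\bar p)\ge\tfrac12(g(p)+g^*)+\tfrac12K(p)+\tfrac12K(p^*)-K(\bar p).$$

Apply $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$ with $t=(p_n-p_n^*)/(p_n+p_n^*)$, omitting coordinates where both weights vanish. This gives

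$$\frac{\delta(p)}2\ge\sum_n\frac{(p_n-p_n^*)^2}{4(p_n+p_n^*)}\ge\frac14\sum_n\big(\sqrt{p_n}-\sqrt{p_n^*}\big)^2.$$

Now multiply $p_n^*\le2p_n+2(\sqrt{p_n}-\sqrt{p_n^*})^2$ by $D_n$ and sum over $n$. ∎

**Proof of Theorem 2:** Write $\delta=\delta(p)$. The functions $\mathcal L(\cdot,p)$ and $\mathcal L_x(\cdot,p)$ have the same value and the same subgradients at $x$. One of these subgradients has norm at most $\sqrt\tau$. Strong convexity and $\sqrt\tau\|u-x\|\le\tau+\frac14\|u-x\|^2$ give

$$\mathcal L_x(u,p)\ge g(p)-\tau+\tfrac14\|u-x\|^2\qquad(u\in\Theta).\tag{10}$$

*Part (i).* Let $s=\min\{\frac14,\frac1{16k\delta}\}$ and $q_s=(1-2s)p+2sp^*\in\mathcal P$. Fix $u\in\Theta$ and put $D=F(u)-F^x(u)$. The entries of $D$ lie in $[0,\frac k2\|u-x\|^2]$. We have

$$\begin{aligned}
\tfrac12\mathcal L(u,p)+\tfrac12\mathcal L_x(u,q_s)
&\ge\tfrac12\mathcal L(u,p)+(\tfrac12-s)\mathcal L_x(u,p)+s\mathcal L_x(u,p^*)\\
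&=(1-s)\mathcal L_x(u,p)+s\mathcal L(u,p^*)+\tfrac12p^TD-s\,p^{*T}D\\
&\ge g(p)+s\delta-\tau+(\tfrac12-2s)p^TD+(\tfrac3{16}-2sk\delta)\|u-x\|^2\\
&\ge g(p)+s\delta-\tau.
\end{aligned}$$

The first line uses concavity in the weights. The third uses (10), $\mathcal L(u,p^*)\ge g^*$ and Lemma 8. The last uses the choice of $s$.

Thus the value of (7) is at least $g(p)+s\delta-\tau$. For the $q$ found in Step 3, concavity and $\mathcal L\ge\mathcal L_x$ give $\mathcal L(u,p^+)\ge\frac12\mathcal L(u,p)+\frac12\mathcal L_x(u,q)$ for all $u\in\Theta$. By (5), $g(p^+)\ge g(p)+s\delta-2\tau$, which proves (i).

*Part (ii).* Since $\mathcal L_x(u^*,p)\le g^*$, inequality (10) gives $\|x-u^*\|^2\le4(\delta+\tau)$. By smoothness and the definition of $z$,

$$\max_q\mathcal L(z,q)\le\max_q\mathcal L_x(u^*,q)+\tfrac k2\|u^*-x\|^2\le g^*+2k(\delta+\tau).$$

Together with (10), this bounds the left side of (6) by $3k(\delta+\tau)$. So the procedure stops once $\delta\le16\tau=\eta/(4k)$.

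In a round that does not stop, $2\tau\le\min\{\delta/8,1/(32k)\}$. By (i), the gap then falls by at least $\min\{\delta/8,1/(32k)\}$. By (8), the initial gap is at most $B$. Hence at most $32kB$ non-final rounds have $\delta\ge1/(4k)$, and at most $1+8\log(1/\eta)$ have $\eta/(4k)<\delta<1/(4k)$. This proves the bound on the number of rounds.

It remains to bound the starting distances in Proposition 1.

- In Step 1, (8) at $u^*$ gives $\|v-u^*\|^2\le2B$. The minimizer $u_p$ of $\mathcal L(\cdot,p)$ satisfies $\frac12\|u_p-u^*\|^2\le\mathcal L(u^*,p)-g(p)\le\delta\le B$. So $\|v-u_p\|^2\le8B$.
- In Step 3, taking $u=u^*$ shows that the value of (7) is at most $g^*$. Taking $q=p$ shows that it is at least $\mathcal L_x(\tilde u,p)$, where $\tilde u$ is the minimizer. By (10), $\|\tilde u-x\|^2\le4(B+\tau)$.

Step 2 takes $2N$ queries. Proposition 1 now gives the cost of a round. ∎

### A.3 Convergence of Algorithm 1

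**Proof of Proposition 3:** Let $\nu=1/(1-\alpha)\le2$. Then $A_t=\nu A_{t-1}=A_{t-1}+a_t$ and $a_{t+1}=\nu a_t$. Define

$$\Gamma_t(z)=G_t+\tfrac{\mu A_t}2\|z-y_t\|^2,\qquad\Phi_t=\max_{p\in\mathcal P}\big[A_tp^Tf(\theta_t)-K(p)\big],$$

$$H_t=A_tR^*-G_t,\qquad\sigma_t=\tfrac{\mu A_{t-1}}2\|z_t-y_{t-1}\|^2.$$

*Lower models.* By strong convexity and the definitions of $G_t$ and $y_t$, the following hold on $\Theta$:

$$\Gamma_0\le A_0(c_0+\psi),\qquad\Gamma_t\le Q_t+a_tc_t=\Gamma_{t-1}+a_t(c_t+\psi).\tag{11}$$

Since $c_t+\psi\le R$, induction gives $\Gamma_t\le A_tR$ on $\Theta$. Hence $H_t\ge0$.

*The stopping test.* Every affine function $c$ satisfies $A_tc(\pi_t(z))=A_{t-1}c(\theta_{t-1})+a_tc(z)$. In iteration $t$, condition (6) therefore reads

$$\Phi_t+Q_t(z_t)\le A_{t-1}c_t(\theta_{t-1})-K(p_t)+G_t+\eta.\tag{12}$$

Since $c_t\le p_t^Tf$, this implies

$$\Phi_t+Q_t(z_t)\le\Phi_{t-1}+G_t+\eta.\tag{13}$$

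We can also rearrange (12) as

$$\big[\Phi_t-A_tc_t(\theta_t)+K(p_t)\big]+\big[Q_t(z_t)+a_tc_t(z_t)-G_t\big]\le\eta.$$

The first bracket is nonnegative, and by (11) the second is at least $\frac{\mu A_t}2\|z_t-y_t\|^2$. So for $t\ge1$,

$$\Phi_t-A_tc_t(\theta_t)+K(p_t)\le\eta,\qquad\mu A_{t-1}\|y_t-y_{t-1}\|^2\le4(\sigma_t+\eta).\tag{14}$$

*The error.* Let $V_t=\Phi_t+A_t\psi(\theta_t)-G_t$. We have $Q_t(z_t)=G_{t-1}+\sigma_t+a_t\psi(z_t)$, and convexity gives $A_t\psi(\theta_t)\le A_{t-1}\psi(\theta_{t-1})+a_t\psi(z_t)$. Thus (13) yields $V_t+\sigma_t\le V_{t-1}+\eta$.

Because $0\le K\le r$ on $\mathcal P$, we have $V_0\le A_0\Delta=r$ and $V_t\ge A_tR(\theta_t)-G_t-r$. Since $T\eta\le r$,

$$A_t(R(\theta_t)-R^*)+H_t+\sum_{j=1}^t\sigma_j\le3r\qquad(0\le t\le T).\tag{15}$$

All terms on the left are nonnegative, so the first claim follows.

*The starting gaps.* Fix $0\le t<T$, and let $\tilde G_{t+1}=\min_\Theta(Q_{t+1}+a_{t+1}c_t)$. In iteration $t+1$,

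$$\mathcal L(z,p_t)\ge A_tc_t(\theta_t)-K(p_t)+\tilde G_{t+1}+\tfrac{\mu A_{t+1}}2\|z-v\|^2\qquad(z\in\Theta).$$

So (8) holds with $B_{t+1}:=g^*-A_tc_t(\theta_t)+K(p_t)-\tilde G_{t+1}$, and taking $z=u^*$ shows that $B_{t+1}\ge0$. By (13), $g^*\le\Phi_{t+1}+Q_{t+1}(z_{t+1})\le\Phi_t+G_{t+1}+\eta$. Therefore

$$B_{t+1}\le\big[\Phi_t-A_tc_t(\theta_t)+K(p_t)\big]+G_{t+1}-\tilde G_{t+1}+\eta.\tag{16}$$

For $t=0$, recall that $c_0+\psi\ge R(\theta_0)-\Delta$ on $\Theta$. Hence the bracket is at most $A_0\Delta+r=2r$, and $\tilde G_1\ge A_1(R(\theta_0)-\Delta)$. Also $G_1\le A_1R(\theta_0)$. Thus $B_1\le2r+A_1\Delta+\eta\le5r$.

For $t\ge1$, (11) gives $Q_{t+1}+a_{t+1}c_t\ge(1+\nu)\Gamma_t-\nu\Gamma_{t-1}$ on $\Theta$. The right side is a strongly convex quadratic. Minimizing it over $\mathbb R^d$ gives

$$\tilde G_{t+1}\ge(1+\nu)G_t-\nu G_{t-1}-\tfrac{1+\nu}2\mu A_{t-1}\|y_t-y_{t-1}\|^2.$$

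Insert this and (14) into (16). Since $a_{t+1}=\nu a_t$,

$$\begin{aligned}B_{t+1}&\le(G_{t+1}-G_t)-\nu(G_t-G_{t-1})+6\sigma_t+8\eta\\&=(H_t-H_{t+1})+\nu(H_t-H_{t-1})+6\sigma_t+8\eta.\end{aligned}$$

The differences telescope. By (15),

$$\sum_{t=1}^{T-1}B_{t+1}\le H_1+2H_{T-1}+18r+8r\le35r.$$

Adding $B_1$ completes the proof. ∎

**Proof of Theorem 4:** Let $M=\max_pp^Tf^{\theta_0}+\psi$. This function is $\mu$-strongly convex, its minimum on $\Theta$ is $M(y_0)=R(\theta_0)-\Delta$, and

$$M(z)\le R(z)\le M(z)+\tfrac{L-\mu}2\|z-\theta_0\|^2.$$

If $\Delta=0$, then $\theta_0$ is optimal. Otherwise take $z=\theta_0+(y_0-\theta_0)/\kappa$. Strong convexity gives

$$M(z)\le R(\theta_0)-\frac\Delta\kappa-\frac{L-\mu}{2\kappa^2}\|y_0-\theta_0\|^2,$$

so $R^*\le R(z)\le R(\theta_0)-\Delta/\kappa$. Since $\nu^T\ge e^{\alpha T}\ge3\kappa/\varepsilon$, Proposition 3 yields

$$R(\theta_T)-R^*\le3\Delta\nu^{-T}\le\varepsilon\Delta/\kappa\le\varepsilon(R(\theta_0)-R^*).$$

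By Theorem 2 and Proposition 3, every run has at most $1280kr+T(8\log(1/\eta)+2)$ rounds. The choice of $\alpha$ gives $\alpha^2\kappa r\le\bar\lambda/\alpha\le T$, so $kr\le T+\log N$. Also $\eta\ge1/(NT)$ and

$$T\le1+2\bar\lambda+(r\kappa)^{1/3}\bar\lambda^{2/3}.$$

There are therefore $O(T\Lambda)$ rounds. Each has conditional expected cost $O((N+\alpha\sqrt{N\kappa})\Lambda)$. As $\alpha T\le\bar\lambda+1$, the expected total is $O(\Lambda^2(NT+\sqrt{N\kappa}\,\bar\lambda))$, which is the stated bound. Stopping the algorithm at three times this bound proves (3), by Markov's inequality. ∎

To justify Remark 1, we use the mini-batch form of Katyusha (Allen-Zhu, 2018, Section 5). With batch size $b\le m$, a stage uses $O(m+b\sqrt k+\sqrt{mk})$ gradients, with $O(1)$ proximal steps per batch. The choice $b=\min\{m,\lceil m/\sqrt k+\sqrt m\rceil\}$ preserves the query bound and uses $O(\sqrt k)$ proximal steps per stage. The expected total is $\tilde O(T\sqrt k)=\tilde O(\sqrt\kappa\lambda)$.

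### A.4 Optimality of Algorithm 1

**Proof of Theorem 5:** By scaling, take $\mu=1$. Averaging over permutations shows that $U_N\in\mathcal P$, so $w(m)\ge1/N$. In both constructions below, $\theta=(x,s)$ and $\theta_0=0$.

*The bound $N/3$.* Let $\Theta=[-1,1]\times[-1,1]^N$. Draw an index $n_0$ and a sign $\sigma$ uniformly at random, and set

$$l_n=\tfrac12\|\theta\|^2+\sigma x\,\mathbf 1\{n=n_0\}+2\Big(\frac1N\sum_ms_m-s_n\Big).$$

Then $R(0)=0$ and $R(\theta)\ge\sigma x/N$. At $x=-\sigma/N$, with $s_{n_0}=-1/(2N)$ and all other $s_m=0$, every loss equals $-3/(8N^2)$. So $R^*<0$, and (2) forces $\sigma\hat x<0$. With fewer than $N/3$ queries, the index $n_0$ is found with probability less than $1/3$. If it is not found, the output is independent of $\sigma$. The success probability is thus below $2/3$.

*The chain.* Let $J$ satisfy (9), and put

$$w=w(2J),\qquad b=2\operatorname{arcsinh}\big((w(\kappa-1))^{-1/2}\big).$$

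We have $b\le3/\sqrt{\kappa w}$ and $b\le2\log(3\sqrt N)\le5\log N$. Hence $bJ\le\lambda/8$, and so $e^{-4bJ}\ge\sqrt\varepsilon\ge4\varepsilon$.

Let $\Theta=\{x\in\mathbb R^{d'}:\|x\|\le1\}\times[0,1]^N$. Draw a uniformly random orthonormal system $v_1,\dots,v_{2J}$ and independent uniform indices $n_2,\dots,n_{2J}$. Write $x_j=v_j^Tx$. For parameters $\gamma>0$ and $C\ge\kappa$, define the *links* and the losses by

$$e_j(x)=\frac{\kappa-1}8(x_{j-1}-x_j-2\gamma)_+^2\qquad(2\le j\le2J),$$

$$l_n=\tfrac12\|\theta\|^2-x_1+\sum_{j:n_j=n}e_j(x)+C\Big(w\sum_ms_m-s_n\Big).$$

The Laplacian of a path has norm at most $4$. So each $l_n$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient, and $\sum_je_j(x)\le\kappa/2$ for $\|x\|\le1$.

*The robust loss.* Let $Z_\gamma(x)=\frac12\|x\|^2-x_1+w\sum_je_j(x)$. Choose a set of $\min\{2J,N\}$ indices containing every $n_j$. Take a pmf in $\mathcal P$ with average weight $w$ on this set, and average it over the permutations that preserve the set. The result equals $w$ on the set. Off the set it is constant, and hence at most $w$ because $w\ge1/N$. Since $s\ge0$, this pmf shows that $R(x,s)\ge Z_\gamma(x)$.

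Conversely, the feasible choice $s_n=C^{-1}\sum_{j:n_j=n}e_j(x)$ makes every loss equal to $Z_\gamma(x)+\frac12\|s\|^2$, with $\|s\|\le\kappa/(2C)$. Therefore

$$R(x,s)\ge Z_0(x)-o(1),\qquad R^*=\min_{\|x\|\le1}Z_0(x)+o(1),\qquad R(0)=0.$$

Here $o(1)$ refers to $\gamma\to0$ and $C\to\infty$. It is uniform over $\Theta$, $d'$ and the random choices.

Let $\xi_j$ be proportional to $\cosh(b(2J+\frac12-j))$, normalized by $\sum_{j=1}^{2J}\xi_j=1$. With $\kappa'=w(\kappa-1)/4$, the definition of $b$ gives

$$\xi_j=\kappa'(\xi_{j-1}-2\xi_j+\xi_{j+1})\quad(2\le j\le2J),\qquad\xi_{2J+1}=\xi_{2J}.$$

Summing these equations gives $\xi_1+\kappa'(\xi_1-\xi_2)=1$. The sequence $\xi_1,\dots,\xi_{2J}$ is positive and decreasing, so these are the stationarity conditions of $Z_0$ at $x^*=\sum_{j\le2J}\xi_jv_j$. This point lies in the unit ball, and $Z_0(x^*)=-\xi_1/2$. Moreover, $\xi_1\ge1/(2J)$ and $\xi_j\ge\xi_1e^{-2bJ}$.

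If $|x_j|\le\gamma$ for all $j>J$, then strong convexity of $Z_0$ gives

$$R(x,s)-R^*\ge\tfrac J2\xi_1^2e^{-4bJ}-o(1)\ge\varepsilon\xi_1-o(1).$$

On the other hand, $R(0)-R^*=\xi_1/2+o(1)$. We fix $\gamma$ and $C$ so that every such point violates (2).

*The progress of an algorithm.* Consider an algorithm that makes at most $NJ/16$ queries. We run it against a truncated oracle that keeps a *level* $i$, initially $1$. When $i<2J$ and index $n_{i+1}$ is queried, the level rises by one. The oracle then answers with all links above the current level deleted.

Call a query or output made at level $i$ *regular* if $|x_j|\le\gamma$ for all $j>i$. At a regular query, the links $j\ge i+2$ have zero value and zero gradient. Link $i+1$ is either absent from the queried loss or retained. So if all queries are regular, the truncated and true runs coincide.

In the truncated run, the event that a given query or the output occurs at level $i$ is determined by the algorithm's seed, the indices and $v_1,\dots,v_i$. On that event, so is the point itself. Given these variables, each $v_j$ with $j>i$ is uniform on the unit sphere of a subspace of dimension $d'-i$. Chebyshev's inequality and a union bound show that some point is irregular with probability at most

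$$\frac{2J(NJ+1)}{(d'-2J)\gamma^2}.$$

Choose $d'$ so that this is at most $1/20$.

When the truncated run enters level $i$, the index $n_{i+1}$ is still uniform, and the answers do not depend on it until it is queried. So the run leaves level $i$ within $N/8$ queries with probability at most $1/8$. To get past level $J$ within $NJ/16$ queries, it must leave more than $J/2$ of the levels $1,\dots,J$ this quickly. By Markov's inequality, this has probability at most $1/4$.

With probability at least $7/10$, the true output is therefore regular at a level no greater than $J$, and it violates (2). Averaging over the random instance shows that, on some fixed instance, the algorithm succeeds with probability less than $2/3$. ∎

### A.5 Results for $\phi$-Divergences

**Lemma 9.** *Let Assumption 1 hold and let $\mathcal P=\mathcal P_{\phi,\rho}$.*

*(i) $r\le1/N+O(\min\{\rho,1\}\log N)$.*

*(ii) If $1\le m\le N$, $0\le t\le\frac12$ and $2C_2\,t\,(1+tN/m)^{\beta-1}\log(e+N)\le\rho$, then $w(m)\ge t/m$.*

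**Proof.** For $0\le s\le4$, we have $s\log s-s+1\le(s-1)^2\le9(\sqrt s-1)^2$. For $4\le s\le N$, we have $s\log s-s+1\le s\log N\le4(\sqrt s-1)^2\log N$. Averaging over $s=Np_n$ gives $K(p)\le(9+4\log N)\rho/C_1$. Since also $K\le\log N$, part (i) follows.

For (ii), mix $U_N$ with the uniform pmf on $m$ samples, using weights $1-t$ and $t$. The values $Np_n$ are $1-t+tN/m\in[1,N]$ on those samples and $1-t$ elsewhere. By Assumption 1, each of these two groups contributes at most $C_2\,t\,(1+tN/m)^{\beta-1}\log(e+N)$ to the divergence. So the mixture belongs to $\mathcal P$. ∎

**Proof of Theorem 6:** The upper bound follows from Theorem 4 and Lemma 9(i). The term $1/N$ in $r$ is absorbed because $N(\kappa/N)^{1/3}\le N+\sqrt{N\kappa}$.

For the lower bound we apply Theorem 5, rounding $J$ down and using $W\ge N/3$ when the rounded value is zero. Since $w\ge1/N$, every permutation-invariant $\mathcal P$ satisfies

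$$W(\mathcal P)=\Omega\big(\sqrt{N\kappa}\,\lambda+N\lambda/\log N\big).\tag{17}$$

Next, $w(2J)\ge w(1)/(2J)$. So (9) holds whenever $J^3\le\kappa w(1)\lambda^2/3200$, and hence

$$W(\mathcal P)=\Omega\big(N(w(1)\kappa)^{1/3}\lambda^{2/3}\big).$$

For $\beta=1$, Lemma 9(ii) with $m=1$ gives $w(1)=\Omega(\min\{\rho,1\}/\log N)$. ∎

**Proof of Theorem 7:** Theorem 4 and (17) give $W_{\rm erm}=\tilde\Theta((N+\sqrt{N\kappa})\lambda)$. Together with Lemma 9(i), they also give part (i).

Now let $\kappa\ge N$, so that $J_0\ge1$ and $W_{\rm erm}=\tilde\Theta(NJ_0)$. The upper bound in (ii) follows from Theorem 4, Lemma 9(i) and the identity $(\rho\kappa)^{1/3}\lambda^{2/3}=J_0\zeta^{1/3}$.

For the lower bound, define $y$ by $y^{2\beta+1}=\zeta/(C_3\log N)$, where $C_3$ is a large constant depending on $\phi$. If $y<40$, then (17) suffices. Otherwise set

$$J=\lfloor J_0y/40\rfloor,\qquad m=2J,\qquad t=my^2/N.$$

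Then

$$t\,(1+tN/m)^{\beta-1}\le\frac{2^{\beta-1}J_0\,y^{2\beta+1}}{20N}=\frac{2^{\beta-1}\rho}{20C_3\log N}.$$

For large $C_3$, this gives $t\le\frac12$ and $m\le tN\le N$, and the condition of Lemma 9(ii) holds. Hence $w(2J)\ge y^2/N$, and

$$\frac\lambda{40}\sqrt{\kappa\,w(2J)}\ge\frac{J_0y}{40}\ge J.$$

Theorem 5 now yields $W(\mathcal P_{\phi,\rho})=\Omega(NJ_0y)$, as required. ∎
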